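\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}

\title{Estimating the Shannon Entropy from Strongly Mixing Samples:\\ The Exact Range of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hashino and Tsukuda estimate the Shannon entropy by the entropy of a Pitman--Yor predictive distribution, and prove consistency for independent observations from a fixed finite set of species.
In applications, however, the observations are dependent and the number of species $K$ may exceed the sample size $N$.
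We give a new rule for selecting the hyperparameters, which does not use $K$.
For strongly mixing samples with a known, mildly regular bound $a(t)$ on the mixing coefficients, the resulting estimator is uniformly consistent whenever any estimator is, and we determine exactly when this happens.
The range $K=o(N\log N)$, which is optimal for independent samples, survives if and only if $a$ decays at least polynomially.
For $a(t)\asymp(\log t)^{-\beta}$, the range is $K=o(N\log\log N)$ when $\beta>1$ and collapses to $K=N^{o(1)}$ when $\beta=1$.
We also obtain minimax rates under polynomial and geometric mixing, and consistency at every distribution with finite entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Shannon entropy is a standard summary of the diversity of a community or a vocabulary.
The data from which it is estimated often have two features.
Many species remain unseen, and the observations are dependent: neighboring trees tend to be conspecific, and words recur in bursts.
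This study treats the two features together.

We first fix notation.
For a probability vector $\bm p=(p_1,p_2,\ldots)$, let
\[
H(\bm p)=-\sum_i p_i\log p_i .
\]
Sums over species run over those with $p_i>0$.
We observe $X_1,\ldots,X_N$, each with distribution $\bm p$.
The empirical distribution is $\hat{\bm p}$, and the plug-in estimator is $\hat H^{\mathrm{ML}}=H(\hat{\bm p})$.
The number of species is unknown, and $K$ denotes an upper bound for it.

For independent observations the problem is well understood.
The plug-in estimator is consistent at every fixed $\bm p$ \cite{AK}.
Uniformly consistent estimation is possible exactly when $K=o(N\log N)$, and for large $K$ the minimax error has order $K/(N\log N)$ \cite{VV,JVHW,WY}.
Archer et al.~\cite{Archer} introduced a Pitman--Yor model for unseen species.
Hashino and Tsukuda~\cite{HT} proposed the entropy of its predictive distribution as an estimator for the regime $N<K$.
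Their consistency result \cite[Proposition 6.1]{HT} assumes that $K$ is fixed, and they list finite-sample errors and dependent data as future work.

For dependent observations on large alphabets, Han et al.~\cite{Han} studied the entropy rate of a reversible Markov chain.
Pananjady et al.~\cite{PMT} estimated the missing mass of a Markov chain, and Nakul et al.~\cite{NMP} estimated the mass of each frequency class under geometric strong mixing.
To our knowledge, the range of consistency for $H(\bm p)$ under strong mixing has not been determined.
The usual reduction to independence does not give it.
Even under geometric mixing, that reduction keeps only about one observation in $\log N$, which cancels the logarithmic gain.

We keep the form of the estimator in \cite{HT} and change the selection of its hyperparameters.
A change is necessary, because the original rule can fail already for independent samples with $K\approx\sqrt N/2$.
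Suppose that the strong mixing coefficients are bounded by $a(t)$.
Under a regularity condition on $a$, we prove that the new estimator is uniformly consistent if
\begin{equation}\label{eq:E}
\cE(N,K):=\min_{s\in\{1,\ldots,N\}}\left\{\frac{sK}{N\Lambda(N)}+\sum_{t=s}^N\frac{a(t)}{t}\right\},
\qquad
\Lambda(t):=-\log\max\{a(t),1/t\},
\end{equation}
tends to zero, and that otherwise no estimator is.
Dependence thus has two separate effects.
Dependence at lags comparable to $N$ reduces the gain $\log N$ to $\Lambda(N)$, while clusters of repeated species produce the series in \eqref{eq:E}.

Section~\ref{sec:model} describes the sampling model and the predictive distribution, and Section~\ref{sec:estimator} constructs the estimator.
Section~\ref{sec:consistency} contains the main theorem and the upper bound.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} discusses what remains open.

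\section{Sampling model and predictive distribution}\label{sec:model}

\subsection{Strongly mixing samples}
For $\sigma$-fields $\mathcal F$ and $\mathcal G$, let
\[
\mathrm{mix}(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,A'\in\mathcal G}|\Pb(A\cap A')-\Pb(A)\Pb(A')|.
\]
A \emph{profile} is a nonincreasing function $a:\{0,1,\ldots\}\to[0,1]$ with $a(0)=1$.
For real $t$, put $a(t)=a(\lfloor t\rfloor)$.

\begin{dfn}
The class $\mathcal P_N(K,a)$ consists of the laws of $(X_1,\ldots,X_N)$ such that all $X_t$ have a common distribution $\bm p$ with at most $K$ positive entries, and
\[
\mathrm{mix}\bigl(\sigma(X_1,\ldots,X_j),\sigma(X_{j+t},\ldots,X_N)\bigr)\le a(t)\qquad(j,t\ge1,\ j+t\le N).
\]
An estimator $\check H_N$ is \emph{uniformly consistent} on $\mathcal P_N(K_N,a)$ if, for every $x>0$, the supremum of $\Pb(|\check H_N-H(\bm p)|\ge x)$ over this class tends to zero.
\end{dfn}

We call a profile \emph{regular} if, as $t\to\infty$,
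\begin{equation}\label{eq:regular}
\log\log t=O(\Lambda(t)),\qquad \Lambda(t^2)=O(\Lambda(t)).
\end{equation}
This holds for independent samples and whenever $a(t)=O(t^{-\gamma})$ for some $\gamma>0$.
It also holds when $a(t)\asymp\exp\{-(\log t)^\beta\}$ or $a(t)\asymp(\log t)^{-\beta}$ with $\beta>0$.

Hereafter, $a$ is a fixed regular profile, $N$ is sufficiently large depending only on $a$, and $c,C$ denote positive constants depending only on $a$.
For integers $s\ge1$, put
\[
\Sigma(s)=\sum_{t=s}^N\frac{a(t)}t,\qquad A(s)=\sum_{r\ge0:\,2^rs\le N}a(2^rs).
\]
Monotonicity of $a$ gives
\begin{equation}\label{eq:dyadic}
\Sigma(s)\le A(s)\le a(s)+2\Sigma(s),\qquad A(2s)\le2\Sigma(s).
\end{equation}
We measure errors by $\|V\|_*=\sup_{x>0}x\Pb(|V|\ge x)$.
Note that $\|V\|_*\le\E|V|$ and $\|V+V'\|_*\le2\|V\|_*+2\|V'\|_*$.

We use the following known inequality, which is also a consequence of Grothendieck's inequality.

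\begin{lem}[Dehling and Philipp~\cite{DP}]\label{lem:DP}
Let $U$ and $V$ take values in a separable Hilbert space, with $\|U\|\le u$ and $\|V\|\le v$.
Then $|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le10uv\,\mathrm{mix}(\sigma(U),\sigma(V))$.
\end{lem}

\subsection{Dirichlet--Pitman--Yor mixture model}
Let $n_1,\ldots,n_T$ be the counts of the observed species, and let $m_1$ be the number of singletons.
For $d\in[0,1)$ and $\alpha>-d$, write $\theta=\alpha+Td$.
The predictive distribution used in \cite{HT} is
\[
\bm q_{d,\alpha}=\left(\frac{n_1-d}{N+\alpha},\ldots,\frac{n_T-d}{N+\alpha},\frac{\theta}{N+\alpha}\bm\pi\right),
\qquad
\pi_k=\frac{1-d}{\theta+(k-1)d+1}\prod_{j=1}^{k-1}\frac{\theta+jd}{\theta+(j-1)d+1}.
\]
The estimator there is $H(\bm q_{d,\alpha})$.
When $m_1>0$, the hyperparameters are chosen to minimize
\[
\hat f=\log(N+\theta-Td)-\hat C\log(1-d)+\hat F\log(1+1/\theta),
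\]
where $\hat C=(2-m_1/N)m_1/N$ and $\hat F=\frac{m_1}{2N}\{N^2/(N-m_1)-T+1\}$.
This rule cannot cover the regime $N<K$.

\begin{prop}\label{prop:original}
Let $K=\lfloor\sqrt N/2\rfloor$, $p_1=1/N$ and $p_2=\cdots=p_K$.
For independent observations, the estimator above exceeds $H(\bm p)+0.03$ with probability at least $e^{-1}-o(1)$.
\end{prop}

\begin{proof}
With probability $e^{-1}-o(1)$, the first species is a singleton and all other counts are $(1+o(1))N/K$.
Then $T=K$, $\hat C\sim2/N$ and $\hat F\to1/2$.
On the set $\{0\le d<1,\ \theta>0\}$, the function $\hat f$ diverges as $d\to1$, $\theta\to0$ or $\theta\to\infty$, so it has a minimizer.
There $\theta(\theta+1)=\hat F(N+\theta-Td)$, and hence $\theta\sim\sqrt{N/2}$.
The derivative in $d$ is $\hat C/(1-d)-T/(N+\alpha)$.
It is negative at $d=0$, so it vanishes at the minimizer and $1-d\sim2/T$.
Since $\alpha=\theta-Td>0$, the minimizer is admissible.

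We have $\pi_k\le(1-d)/(kd)\le1/k$.
Thus $\bm\pi$ gives mass at least $1/2$ to $\{k>e^{T/5}\}$, and $H(\bm\pi)\ge T/10$.
The weight of $\bm\pi$ is $w\sim(2N)^{-1/2}$, so
\[
H(\bm q_{d,\alpha})\ge(1-w)(\log K+o(1))+wT/10=H(\bm p)+\frac1{20\sqrt2}+o(1).\qedhere
\]
\end{proof}

\section{Proposed estimator}\label{sec:estimator}
We first compute a target value from separated blocks, and then select the hyperparameters to reach it.
Set
\begin{gather*}
\delta=\max\{a(\sqrt N),N^{-1/2}\},\qquad L=1+\tfrac1{60}\log(1/\delta),\qquad \omega=\min\{\sqrt N,\exp(\delta^{-1/5})\},\\
M=\lceil\delta^{-2/3}\rceil,\qquad m=\lfloor N/(2M)\rfloor,\qquad \nu=Mm.
\end{gather*}
Then $m\ge\sqrt N$ and $N/4\le\nu\le N/2$.
By \eqref{eq:regular}, $L\asymp\Lambda(N)$.

Let $g_0=0$ and $g_k=(-1)^{k+1}(4L)^kk!/\{2L(2k)!\}$ for $k\ge1$.
Then $g_1=1$, and $\binom{2k}k\ge2^k$ gives $|g_k|\le B:=e^{2L}$.
The Poisson transform of this sequence is
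\[
\psi(y):=e^{-y}\sum_{k\ge0}g_k\frac{y^k}{k!}=\frac{e^{-y}\sin^2\sqrt{Ly}}{L}.
\]
Since $\psi'(y)=e^{-y}\sin(2\sqrt{Ly})/(2\sqrt{Ly})-\psi(y)$, we have
\begin{equation}\label{eq:psi}
0\le\psi(y)\le\min\{y,1/L\},\qquad|\psi'(y)|\le1,\qquad1-\psi'(y)\le3Ly.
\end{equation}
For $x\in[0,1]^M$, let $G(x)=\E g_S$, where $S$ is a sum of independent Bernoulli variables with means $x_1,\ldots,x_M$.

For $j=1,\ldots,M$, let $Y_{ji}$ be the count of species $i$ at the times $2(j-1)m+1,\ldots,(2j-1)m$.
For $z\ge1$, define
\[
Z_{ji}(z)=\min\{Y_{ji}/z,1\},\qquad \hat Q(z)=\frac z\nu\sum_iG\bigl(Z_{1i}(z),\ldots,Z_{Mi}(z)\bigr).
\]
Thus $z$ caps the number of occurrences of a species that are counted within one block.
The target value is
\[
\tilde H=\int_1^\omega\hat Q(z)\frac{\dd z}z+\sum_i\Phi(\hat p_i),
\qquad
\Phi(x)=-x\log x-\frac1\nu\int_0^\omega\psi(\nu x/z)\,\dd z.
\]
Unobserved species contribute nothing to $\tilde H$.
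We propose
\[
\hat d=0,\qquad\hat\alpha=\min\{\alpha\ge1:H(\bm q_{0,\alpha})\ge\tilde H\},\qquad\hat H_N=H(\bm q_{\hat d,\hat\alpha}).
\]
With $w=\alpha/(N+\alpha)$, we have
\[
H(\bm q_{0,\alpha})=(1-w)\hat H^{\mathrm{ML}}+H((w,1-w))+w\{(1+\alpha)\log(1+\alpha)-\alpha\log\alpha\}.
\]
This is continuous in $\alpha$ and tends to infinity.
Hence $\hat\alpha$ exists, and
\begin{equation}\label{eq:max}
\tilde H\le\hat H_N\le\max\{\tilde H,\ \hat H^{\mathrm{ML}}+CN^{-1}\log N\}.
\end{equation}

\begin{rem}
The accuracy comes from $\tilde H$; the predictive model expresses the correction as mass on unseen species.
Summing discovery probabilities over scales goes back to Zhang~\cite{Zhang}.
Alternating coefficients that gain a logarithmic factor are used in \cite{JVHW,WY,OSW}, and Lyu and Huang~\cite{LH} combine the two ideas for independent streams.
The capped block counts adapt these ideas to clusters of unknown size.
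\end{rem}

\section{Consistency of the proposed estimator}\label{sec:consistency}

\subsection{A necessary and sufficient condition}

\begin{thm}\label{thm:main}
Let $a$ be a regular profile.
For every sequence $\{K_N\}$ of positive integers, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cE(N,K_N)\to0$.
\item[(ii)] $\hat H_N$ is uniformly consistent on $\mathcal P_N(K_N,a)$.
\item[(iii)] Some estimator is uniformly consistent on $\mathcal P_N(K_N,a)$.
\end{enumerate}
Moreover, for every fixed $\bm p$ with $H(\bm p)<\infty$ and any laws in $\mathcal P_N(\infty,a)$ with marginal $\bm p$, we have $\hat H_N\to H(\bm p)$ in probability.
\end{thm}

\begin{proof}
Proposition~\ref{prop:upper} below gives the last assertion and shows that (i) implies (ii).
Clearly (ii) implies (iii).
Assume (iii).
Along indices with $K_N\ge(\log N)^{100}$, (i) follows from Proposition~\ref{prop:lower} below.
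Along the other indices, take $s=\lceil N/(\log N)^{100}\rceil$ in \eqref{eq:E}.
This gives $\cE(N,K_N)\le2/\Lambda(N)+C\delta\log\log N$, which tends to zero by \eqref{eq:regular}.
\end{proof}

\begin{cor}\label{cor:range}
For a regular profile, every $K_N=o(N\Lambda(N))$ permits uniformly consistent estimation if and only if $\sum_{t\ge1}a(t)/t<\infty$.
Every $K_N=o(N\log N)$ permits it if and only if $a(t)=O(t^{-\gamma})$ for some $\gamma>0$.
In particular, the exact ranges are as follows.
\[
\begin{array}{ll}
\hline
\text{profile}&\text{range of consistency}\\ \hline
a(t)=O(t^{-\gamma}),\ \gamma>0&K_N=o(N\log N)\\
a(t)\asymp\exp\{-(\log t)^\beta\},\ 0<\beta<1&K_N=o(N(\log N)^\beta)\\
a(t)\asymp(\log t)^{-\beta},\ \beta>1&K_N=o(N\log\log N)\\
a(t)\asymp(\log t)^{-\beta},\ 0<\beta\le1&\log K_N=o((\log N)^\beta)\\ \hline
\end{array}
\]
\end{cor}

\begin{proof}
Condition (i) implies $K_N=o(N\Lambda(N))$.
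If the series converges, the converse follows by letting $s\to\infty$ slowly.
If it diverges, choose $s_N\to\infty$ with $\Sigma(s_N)\ge1$; then $K_N=\lceil N\Lambda(N)/s_N\rceil$ gives $\cE(N,K_N)\ge1$.
This proves the first statement and the first three rows.
The second statement follows because polynomial decay is equivalent to $\liminf\Lambda(N)/\log N>0$.

In the last row, $s=\lceil N/K_N\rceil$ gives sufficiency.
Conversely, under (i) the minimizer eventually satisfies $s\le N\Lambda(N)/K_N$, so $\Sigma(s)\ge a(N)\log(K_N/\Lambda(N))$.
Since $a(N)\log\Lambda(N)\to0$, we obtain $a(N)\log K_N\to0$.
\end{proof}

\begin{cor}\label{cor:rate}
Suppose that $a$ decays at least polynomially, and put $\kappa=K/(N\log N)$.
There is $c>0$ such that, for $N^{1-c}\le K\le N\log N$,
\[
\inf_{\check H}\sup_{\mathcal P_N(K,a)}\|\check H-H(\bm p)\|_*\asymp\cE(N,K),
\]
and $\hat H_N$ attains this rate.
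The rate is $\kappa^{\gamma/(1+\gamma)}$ for $a(t)=(1+t)^{-\gamma}$ and $\kappa\log(e/\kappa)$ for $a(t)=e^{-\gamma t}$.
For independent samples it is the known rate $\kappa$.
\end{cor}

\begin{proof}
Here $\Lambda(N)\asymp\log N$ and $\omega=\sqrt N$.
The remainders in Propositions~\ref{prop:upper} and~\ref{prop:lower} are therefore bounded by a fixed negative power of $N$.
Since $\kappa\le\cE(N,K)\le C$, they are negligible for small $c$.
The explicit rates follow by minimizing $s\kappa+s^{-\gamma}$ and $s\kappa+e^{-\gamma s}/s$.
\end{proof}

\subsection{Upper bound}

\begin{prop}\label{prop:upper}
Let $\ve=\ve_N=\exp\{-\Lambda(\omega^{1/4})\}$, so that $\delta\le\ve\to0$.
For every $K$ and every law in $\mathcal P_N(K,a)$,
\[
\|\hat H_N-H(\bm p)\|_*\le C\{\cE(N,K)+\ve^{1/10}\}.
\]
The last assertion of Theorem~\ref{thm:main} also holds.
\end{prop}

\begin{proof}
Let $s$ attain the minimum in \eqref{eq:E}, and put $\mathcal R=sK/(NL)+\Sigma(s)\le C\cE(N,K)$.
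Define
\[
Q(z)=\frac z\nu\sum_i\psi(\nu p_i/z),\qquad\bar Q(z)=\frac z\nu\sum_i\psi\Bigl(\sum_j\E Z_{ji}(z)\Bigr).
\]
For a function $\xi$ of the species, put $\mathcal L(\xi)=\sum_i(\hat p_i-p_i)\xi(i)$.
Since $H(\bm p)=\int_0^\omega Q(z)\,\dd z/z+\sum_i\Phi(p_i)$, we have
\begin{equation}\label{eq:decomp}
\tilde H-H(\bm p)=\int_1^\omega(\hat Q-\bar Q)\frac{\dd z}z+\left\{\int_1^\omega\bar Q\frac{\dd z}z-\int_0^\omega Q\frac{\dd z}z\right\}-\mathcal B+\mathcal L(\xi_1).
\end{equation}
Here $\xi_1(i)=\Phi'(p_i)-\Phi'(1)$, and $\mathcal B=\sum_i\{\Phi(p_i)+\Phi'(p_i)(\hat p_i-p_i)-\Phi(\hat p_i)\}$ is the Bregman divergence of $-\Phi$.
Writing $\Phi(x)=-x\log x-x\int_{\nu x/\omega}^\infty\psi(y)y^{-2}\,\dd y$, we obtain from \eqref{eq:psi} that
\begin{equation}\label{eq:Phi}
0\le-\Phi''(x)=\frac{1-\psi'(\nu x/\omega)}x\le\min\left\{\frac2x,\frac{3NL}\omega\right\}.
\end{equation}
We bound the four terms of \eqref{eq:decomp} using Lemmas~\ref{lem:blocks}--\ref{lem:mean} below.

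\medskip\noindent\emph{First term.}
By Lemma~\ref{lem:blocks}, its expected absolute value is at most $C\delta^{3/10}\log\omega\le C\delta^{1/10}$.

\medskip\noindent\emph{Second term.}
Since $\sum_j\E Z_{ji}(z)\le\nu p_i/z$,
\begin{equation}\label{eq:W}
0\le Q(z),\ \bar Q(z)\le\sum_i\min\{p_i,z/(\nu L)\}.
\end{equation}
Hence the range $z\le\tau:=2s$ contributes at most $2sK/(\nu L)\le8\mathcal R$.
Suppose that $\tau<z\le\omega$.
At most $m\sqrt M/z$ species have $m\sqrt Mp_i>z$.
Using $0\le\psi\le1$ for these and $|\psi'|\le1$ for the others, we get
\begin{equation}\label{eq:cap}
|\bar Q(z)-Q(z)|\le M^{-1/2}+\frac1\nu\sum_j\sum_{i:\,m\sqrt Mp_i\le z}\E(Y_{ji}-z)_+ .
\end{equation}
Put $c_i=\max\{1,m\sqrt Mp_i/\tau\}$, and let $f_i$ be as in Lemma~\ref{lem:cluster}.
We have $f_i(c_i)\ge0$, $f_i'(c_i)\ge0$, and $f_i''(z)\ge1/(2z)$ for $z\ge c_i$.
Thus $\int_{c_i}^\infty(y-z)_+\,\dd z/z\le2f_i(y)$ for integers $y\ge0$.

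Split block $j$ into its residue classes modulo $\tau$.
Class $r$ has size $\ell_r\le2m/\tau$ and counts $Y_i^{(r)}$, and $(Y_{ji}-z)_+\le\sum_r(Y_i^{(r)}-z/\tau)_+$.
Since $f_i(\ell p_i)-\ell f_i(p_i)\le\ell^2p_i^2/(2c_i)$, Lemma~\ref{lem:cluster} yields
\[
\sum_i\int_{\tau c_i}^\infty\E(Y_{ji}-z)_+\frac{\dd z}z
\le\sum_r\ell_r\left\{\ell_r\sum_i\frac{p_i^2}{c_i}+140A(\tau)\right\}
\le m\{2M^{-1/2}+280\Sigma(s)\}.
\]
Integrating \eqref{eq:cap} now shows that the second term has absolute value at most $C(\mathcal R+\delta^{1/10})$.

\medskip\noindent\emph{Third term.}
Put $u=s/(NL)$ and $v=\max\{s,\omega\}/(NL)$.
By \eqref{eq:Phi}, treating $s\le\omega$ and $s>\omega$ separately,
\[
-\Phi''(x)\le\frac5{x+v}+\frac{2I\{x<u\}}x .
\]
Thus $0\le\mathcal B\le5\mathcal B_1+2\mathcal B_2$, where $\mathcal B_1$ and $\mathcal B_2$ are the Bregman divergences of $\hat{\bm p}$ from $\bm p$ for $(x+v)\log(x+v)$ and $\{x\log(x/u)-x+u\}I\{x<u\}$.
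The latter function takes values in $[0,u]$, and $\E\hat p_i=p_i$.
Hence $\E\mathcal B_2\le Ku\le\mathcal R$.

For $\mathcal B_1$, note that $L=O(\log\omega)$.
So $\ve Nv\ge\omega^{3/4}/L\ge\omega^{1/4}$, and $\log L=O(\log(1/\ve))$ by \eqref{eq:regular}.
Split the whole sample into residue classes modulo $\tau'=\lceil\ve Nv\rceil$; then $a(\tau')\le\ve$.
By convexity, $\mathcal B_1$ is at most the weighted average of the same divergences for these classes.
A class of size $\ell\ge N/(2\tau')$ has $\ell v\ge1/(4\ve)\ge1$.
With $c_i=\ell v$ in Lemma~\ref{lem:cluster}, its expected divergence equals $\ell^{-1}\sum_i\{\E f_i(Y_i)-f_i(\ell p_i)\}$.
Since $-f_i(p_i)\le p_i/(2c_i)$, that lemma gives $\E\mathcal B_1\le2\ve+70A(\tau')$.
Finally, $s/\tau'\le L/\ve$ and \eqref{eq:dyadic} give
\[
A(\tau')\le\ve+2\Sigma(s)+2\ve\{1+\log(L/\ve)\}.
\]
Therefore $\E\mathcal B\le C(\mathcal R+\ve^{1/10})$.

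\medskip\noindent\emph{Fourth term.}
We treat any $\xi$ with $0\le\xi(i)\le3\min\{\log(1/p_i),\log N\}$.
By \eqref{eq:Phi}, this includes $\xi_1$.
Let $k=\min\{N,\max(K,1/\delta)\}$ and $t=\lceil N/\sqrt k\rceil$.
The mean of $(\xi-6\log k)_+$ is zero if $k=N$, and is otherwise at most $3K/k^2\le3\delta$.
Applying Lemma~\ref{lem:mean} to $\min\{\xi,6\log k\}$, after centering and scaling, we get
\[
\|\mathcal L(\xi)\|_*\le C\{a(t)+k^{-1/4}\}\log k+C\delta\le Ca(t)\log k+C\delta^{1/10}.
\]
If $k=1/\delta$, then $a(t)\log k\le\delta\log(1/\delta)$.
Otherwise $k\le K$, and $L\le\delta^{-1/4}\le k^{1/4}$ gives $k^{1/4}\le(t/s)\cdot sK/(NL)$.
Since $a(t)\log(t/s)\le\Sigma(s)$, it follows that $a(t)\log k\le4\mathcal R$.
In both cases, $\|\mathcal L(\xi)\|_*\le C(\mathcal R+\delta^{1/10})$.

\medskip
This proves the bound for $\tilde H$.
Next, let $\xi_2(i)=-\log\max\{p_i,N^{-2}\}$.
The numbers $e^{-\xi_2(i)}$ sum to at most $1+1/N$ over the observed species, so Jensen's inequality gives
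\[
\hat H^{\mathrm{ML}}\le\sum_i\hat p_i\xi_2(i)+1/N\le H(\bm p)+\mathcal L(\xi_2)+1/N.
\]
Together with \eqref{eq:max}, this proves the bound for $\hat H_N$.

Now fix $\bm p$ with $H(\bm p)<\infty$.
The bound on the first term is unchanged.
The second term tends to zero by \eqref{eq:W}, because $\omega/(\nu L)\to0$ and $\int_0^1\sum_i\min\{p_i,x\}\,\dd x/x=1+H(\bm p)$.
Lemma~\ref{lem:mean} gives $\hat p_i\to p_i$ in probability, so $\E\mathcal B\le2\{H(\bm p)-\E\hat H^{\mathrm{ML}}\}\to0$ by \eqref{eq:Phi} and Fatou's lemma.
Both $\xi_1$ and $\xi_2$ are dominated by the integrable function $3\log(1/p_i)$.
Truncation at a large constant and Lemma~\ref{lem:mean} show that $\mathcal L(\xi_1)$ and $\mathcal L(\xi_2)$ tend to zero in probability.
\end{proof}

\begin{lem}\label{lem:blocks}
For every $z\ge1$, we have $\E|\hat Q(z)-\bar Q(z)|\le C\delta^{3/10}$.
\end{lem}

\begin{proof}
Put $h=m/z$, $Z_j=(Z_{ji}(z))_i$ and $\theta_j=\E Z_j$.
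Then $\|Z_j\|_1\le h$, $\|Z_j\|_2\le\sqrt h$ and $\theta_{ji}\le hp_i$.
The function $G$ is affine in each variable, with
\[
G(0)=0,\qquad\partial_jG(0)=1,\qquad|\partial_jG|\le2B,\qquad|\partial_j\partial_kG|\le4B.
\]
Let $F_j=\sum_iG(Z_{1i},\ldots,Z_{ji},\theta_{j+1,i},\ldots,\theta_{Mi})$, so that $\hat Q(z)=F_M/(Mh)$.
Then
\[
F_j-F_{j-1}=\langle U_j,Z_j-\theta_j\rangle+\|Z_j\|_1-\E\|Z_j\|_1,
\]
where $U_{ji}$ is $\partial_jG-1$ evaluated at the remaining arguments for species $i$.
The vector $U_j$ depends only on the first $j-1$ blocks.
If $x_i$ is the sum of those arguments, then $|U_{ji}|\le4B\min\{1,x_i\}$ and $\sum_ix_i\le Mh$.
Hence $\|U_j\|_2\le4B\sqrt{Mh}$.
Also $|F_j-F_{j-1}|\le4Bh$, so $|F_{j-1}-F_0|\le4BMh$.

Apply Lemma~\ref{lem:DP} to the pairs $((F_{j-1}-F_0)U_j,Z_j)$ and $(F_{j-1}-F_0,\|Z_j\|_1)$.
The blocks are more than $m$ apart and $a(m)\le\delta$, so
\[
|\E(F_{j-1}-F_0)(F_j-F_{j-1})|\le200\delta B^2M^{3/2}h^2.
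\]
Expanding the square gives $\E(F_M-F_0)^2\le(BMh)^2(16/M+400\delta\sqrt M)$.

By Le Cam's inequality~\cite{LeCam}, a sum of independent Bernoulli variables with means $\theta_{ji}$ is within total variation distance $\sum_j\theta_{ji}^2$ of the Poisson law with the same mean.
Thus
\[
|F_0-Mh\bar Q(z)|\le2B\sum_i\min\{1,Mh^2p_i^2\}\le2B\sqrt Mh.
\]
Since $M\asymp\delta^{-2/3}$ and $B=e^2\delta^{-1/30}$, the claim follows.
\end{proof}

The next lemma controls clusters of all sizes at once.
Its kernel is a shifted version of the one that embeds the Jensen--Shannon divergence in a Hilbert space \cite{FT}.

\begin{lem}\label{lem:cluster}
Let $Y_i$ be the counts at $\ell$ times forming an arithmetic progression with step $\tau$.
For $c_i\ge1$, define $f_i$ by $f_i''(y)=1/(c_i+y)$ and $f_i(0)=f_i(1)=0$.
Then
\[
\sum_i\{\E f_i(Y_i)-f_i(\ell p_i)+\ell f_i(p_i)\}\le70\ell A(\tau).
\]
\end{lem}

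\begin{proof}
All sums converge absolutely because $|f_i(y)|\le\ell y$ on $[0,\ell]$.
Define $\varphi_i(x)\in L^2(0,\infty)$ by $\varphi_i(x)(z)=e^{-c_iz/2}(1-e^{-xz})/z$.
Then
\begin{equation}\label{eq:kernel}
f_i(x+y)-f_i(x)-f_i(y)=\int_0^x\!\!\int_0^y\frac{\dd u\,\dd v}{c_i+u+v}=\langle\varphi_i(x),\varphi_i(y)\rangle .
\end{equation}
For each $z$, the function $\varphi_i(\cdot)(z)$ is increasing and concave, and vanishes at zero.
Hence $\|\varphi_i(x+y)-\varphi_i(x)\|^2\le\|\varphi_i(y)\|^2\le2y$.

Renumber the times as $1,\ldots,\ell$.
For a set $J$ of times with counts $Y_i(J)$, put
\[
V(J)=(\varphi_i(Y_i(J)))_i,\qquad\Delta(J)=\sum_i\{\E f_i(Y_i(J))-f_i(|J|p_i)\}.
\]
In the Hilbert direct sum, $\|V(J)-V(J'')\|^2\le2|J\setminus J''|$ for $J''\subset J$.
Let $J$ be an interval of length $2^k$, followed immediately by an interval $J'$ of length at most $2^k$.
Let $J'_r$ consist of the times in $J'$ at distance at least $2^r$ from $J$.
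Then $V(J')=\sum_{r=0}^k\{V(J'_r)-V(J'_{r+1})\}$, and the $r$-th summand has norm at most $2^{(r+1)/2}$.
Lemma~\ref{lem:DP} gives
\[
\E\langle V(J),V(J')\rangle\le\langle\E V(J),\E V(J')\rangle+20\sum_{r=0}^ka(2^r\tau)2^{(k+r)/2}.
\]
By Jensen's inequality, $0\le\E\varphi_i(Y_i(J))\le\varphi_i(|J|p_i)$ pointwise, and likewise for $J'$.
Therefore \eqref{eq:kernel} implies
\[
\Delta(J\cup J')\le\Delta(J)+\Delta(J')+20\sum_{r=0}^ka(2^r\tau)2^{(k+r)/2}.
\]
Build $\{1,\ldots,\ell\}$ by dyadic merging from single times, for which $\Delta=-\sum_if_i(p_i)$.
At each level $k$ with $2^k<\ell$ there are at most $\ell2^{-k}$ merges.
Summing the errors and using $20\sum_{k\ge r}2^{(r-k)/2}<70$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:mean}
If $|\xi|\le1$ and $\E\xi(X_1)=0$, then $\|\mathcal L(\xi)\|_*\le20a(t)+2\sqrt{t/N}$ for every integer $t\ge1$.
\end{lem}

\begin{proof}
Let $S_j=N^{-1}\sum_{u\le j}\xi(X_u)$, with $S_j=0$ for $j\le0$.
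For $z>0$, the mean value theorem gives
\[
\left|\cos(zS_j)-\cos(zS_{j-1})+\frac zN\xi(X_j)\sin(zS_{j-t})\right|\le\frac{z^2t}{N^2}.
\]
Summing and applying Lemma~\ref{lem:DP}, we get $1-\E\cos(zS_N)\le10za(t)+z^2t/N$.
Thus
\[
\Pb(|S_N|\ge x)\le x\int_0^{2/x}\{1-\E\cos(zS_N)\}\,\dd z\le\frac{20a(t)}x+\frac{4t}{Nx^2}.
\]
The claim follows from $\min\{1,y^2\}\le y$.
\end{proof}

\section{Lower bound for arbitrary estimators}\label{sec:lower}

\subsection{Superposition of clusters}

\begin{prop}\label{prop:lower}
For $K\ge(\log N)^{100}$ and every estimator $\check H$,
\[
\sup_{\mathcal P_N(K,a)}\Pb\left(|\check H-H(\bm p)|\ge c\min\{1,\cE(N,K)\}-K^{-1/20}\right)\ge\frac13 .
\]
\end{prop}

\begin{proof}
Let $D=\lceil12\Lambda(N)+12\log\log N\rceil$ and $\eta=e^{-D/4}$.
Then $D\le25\log N$, and $D\asymp\Lambda(N)$ by \eqref{eq:regular}.
The classes increase with $K$ and $\cE(N,ND)\ge1$, so after decreasing $c$ we may assume that $\kappa:=K/(ND)\le1$.
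All asymptotic statements below are uniform in $K$.

Let $s_0$ be the least positive integer with $a(s_0)\le s_0\kappa$; then $s_0\le2/\kappa$.
Put $s_r=2^rs_0$ and $J=\lfloor\frac12\log_2(N/s_0)\rfloor$.
Define
\[
a_0=\min\{s_0\kappa,a(s_0-1)\},\qquad a_r=a(s_r)\quad(1\le r\le J),\qquad a_{J+1}=0.
\]
This sequence is nonincreasing, and $a_0\ge\max\{a(s_0),s_0\kappa/2\}$ by the choice of $s_0$.
Moreover, $\Sigma(s_0)\le\sum_{r\le2J+1}a(s_r)\le2\sum_{r\le J}a_r$.
Thus
\begin{equation}\label{eq:suma}
\sum_{r=0}^Ja_r\ge\tfrac14\{s_0\kappa+\Sigma(s_0)\}\ge c\,\cE(N,K).
\end{equation}

With $c_0=e^{-24}/600$, set
\[
\epsilon_r=c_0(a_r-a_{r+1}),\qquad R_r=e^{24}2^{r/2},\qquad\ell_r=\lceil N/s_r\rceil\qquad(0\le r\le J).
\]
Retain only the indices with $\epsilon_r\ge K^{-0.1}$, and let $\sum'$ denote summation over them.
Summation by parts and \eqref{eq:suma} give
\begin{equation}\label{eq:gap}
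{\sum}'(r+1)\epsilon_r\ge c\,\cE(N,K)-K^{-0.08}.
\end{equation}
If no index is retained, the assertion is trivial.
Otherwise $s_0\kappa\ge K^{-0.1}$, so $K/(2D)\le N/s_0\le K^{1.1}$.
Since $\ell_r\ge\sqrt{N/s_0}$, Lemma~\ref{lem:component} below applies to each retained $(\ell_r,\epsilon_r,R_r)$.

Fix a sign $\pm$.
Independently for each retained $r$, draw a law from the corresponding prior of that lemma, and then a sequence $\xi^{(r)}$ from this law.
Use disjoint nonzero labels for different $r$.
Repeat each entry of $\xi^{(r)}$ consecutively $s_r$ times.
At time $t\le N$, let $X_t$ be the nonzero label with the smallest index $r$, or $0$ if there is none.
This defines two priors on laws of $(X_1,\ldots,X_N)$ with the same mixture.
Under each such law the $X_t$ are identically distributed, and the number of species is at most
\[
1+{\sum}'40DR_r\epsilon_r\ell_r\le1+80e^{24}c_0K\sum_{r\ge0}2^{-r/2}\le K.
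\]
With prior probability $1-o(1)$, all components satisfy (a)--(c) of Lemma~\ref{lem:component}.
We work on this event.

Consider the mixing coefficient of component $r$ at lag $t<N$.
If $t\ge s_r$, it is at most $2D\eta$.
If $t<s_r$, the past and the future share at most one entry of $\xi^{(r)}$.
Replacing this entry by $0$ in the future event changes the covariance by at most the probability that the entry is nonzero, which is at most $2\epsilon_r$.
The mixing coefficient of independent sequences taken jointly is at most the sum of their coefficients \cite[Theorem 5.1]{Bradley}.
Since $a_r\le a(t)$ when $s_r>t$, the coefficient of $X$ is at most
\[
2(J+1)D\eta+2c_0a(t).
\]
If $a(N)\ge1/N$, then $\eta\le a(N)(\log N)^{-3}$, and the law belongs to $\mathcal P_N(K,a)$.
If $a(N)<1/N$, then $\eta\le N^{-3}$.
In this case, replace each component law by the independent law in (c).
The first term above disappears, and the mixtures change by $O(K\eta)=o(1)$ in total variation.

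Let $\bm q^{(r)}$ be the marginal of component $r$.
By the chain rule and (b), with products over retained indices,
\[
H(\bm p)={\sum}'H(\bm q^{(r)})\prod_{j<r}q_0^{(j)}
={\sum}'h_\pm^{(r)}\prod_{j<r}(1+\epsilon_j)^{-1}+o\Bigl({\sum}'\epsilon_r\Bigr).
\]
The last products are at least $1/2$.
Hence the two deterministic centers differ by
\[
\Gamma\ge\frac1{20}{\sum}'\epsilon_r\log R_r\ge\frac1{60}{\sum}'(r+1)\epsilon_r.
\]
Suppose that $\Pb(|\check H-H(\bm p)|\ge\Gamma/3)<1/3$ throughout the class.
Choosing the center nearer to $\check H$ would then test the two mixtures with total error at most $2/3+o(1)$.
This is impossible, since their total variation distance is $o(1)$.
The proposition follows from \eqref{eq:gap}.
\end{proof}

\subsection{Construction of one component}
We start from the moment-matching method of Wu and Yang~\cite{WY}.
A shared atom that makes likelihood ratios uniformly close also appears in Lyu and Huang~\cite{LH}.
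Here the remaining discrepancy is absorbed into a weak dependence among the observations.

\begin{lem}\label{lem:component}
Let $K$ be large.
Suppose that the integers $D,\ell$ and the numbers $\epsilon,R$ satisfy
\begin{gather*}
D\le25K^{0.01},\qquad\eta:=e^{-D/4}\le8(\log K)^{-3},\\
K^{0.49}\le\ell\le K^2,\qquad K^{-0.1}\le\epsilon\le1/4,\qquad e^{24}\le R\le K.
\end{gather*}
Put $k=\lfloor40DR\epsilon\ell\rfloor$.
There are numbers $h_\pm=O(\epsilon\log K)$ with $h_+-h_-\ge(\epsilon/10)\log R$, and two priors $\Pi_\pm$ on exchangeable laws of $(\xi_1,\ldots,\xi_\ell)\in\{0,\ldots,k\}^\ell$ with the same mixture, such that the following hold with $\Pi_\pm$-probability at least $1-\exp(-K^{0.1})$.
\begin{enumerate}
\item[(a)] $\mathrm{mix}(\sigma(\xi_1,\ldots,\xi_j),\sigma(\xi_{j+1},\ldots,\xi_\ell))\le2D\eta$ for all $j$.
\item[(b)] The marginal $\bm q$ has $q_0=(1+\epsilon)^{-1}+O(\epsilon/\log^3K)$ and $H(\bm q)=h_\pm+O(\epsilon/\log^2K)$.
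\item[(c)] The law is within total variation distance $e^{2k\eta}-1$ of an independent and identically distributed law whose marginal also satisfies (b).
\end{enumerate}
\end{lem}

\begin{proof}
We first match moments.
Consider the Fej\'er kernel $F(\vartheta)=\sin^2(D\vartheta/2)/\{D\sin^2(\vartheta/2)\}$, a trigonometric polynomial of degree $D-1$ with mean one.
For $-D<j\le D$, let $\vartheta$ take the value $\pi j/D$ under the sign $+$ and $\pi(j-\frac12)/D$ under the sign $-$, with probability $F(\vartheta)/(2D)$.
Let $\sigma_\pm$ be the law of
\[
\lambda=\frac U{20D}\in\left[\frac1{20DR},\frac D{10}\right],\qquad U=\frac1R+D^2\sin^2(\vartheta/2).
\]
Both grids integrate trigonometric polynomials of degree less than $2D$ exactly.
Hence $\sigma_\pm$ are probability measures with equal moments up to order $D$.
Under $\sigma_-$ we have $U\ge1/4$.
Under $\sigma_+$, the index $j=0$ has probability $1/2$ and gives $U=1/R$, while an index $j\ne0$ has probability at most $1/(2j^2)$ and gives $U\le4j^2$.
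Therefore
\begin{equation}\label{eq:loggap}
\int\log\lambda\,\dd(\sigma_--\sigma_+)\ge\frac12\log R-\log4-\sum_{j\ge1}\frac{\log(4j^2)}{j^2}\ge\frac12\log R-6\ge\frac14\log R.
\end{equation}

Put $b=1/(40DR)$.
Let $\rho_\pm$ be the measure $b\lambda^{-1}\sigma_\pm(\dd\lambda)$, together with an atom of mass $5b/D$ at $D/5$ and an atom at zero that brings the total mass to one.
Both measures have mean $2b$, and their moments agree up to order $D$.
For $n>D$, their $n$-th moments differ by at most $b(D/10)^{n-1}\le(10b/D)2^{-D}(D/5)^n$.
Let $\mu_\pm(j)=\int\lambda^je^{-\lambda}\rho_\pm(\dd\lambda)$.
Expanding the exponential and using the shared atom, we get, for all $j\ge0$,
\[
|\mu_+(j)-\mu_-(j)|\le\frac{10b}D2^{-D}(D/5)^je^{D/5},\qquad\mu_\pm(j)\ge\frac{5b}D(D/5)^je^{-D/5}.
\]
Since $2^{1-D}e^{2D/5}\le\eta$ for large $D$, the weight $w_+=\mu_-/\mu_+$ satisfies $|\log w_+|\le\eta$.
Put $w_-=1$.

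Next, let $(\lambda_i,Y_i)$, $1\le i\le k$, be independent with joint law
\[
\Pb(\lambda_i\in\dd\lambda,\ Y_i=j)=w_\pm(j)\frac{\lambda^je^{-\lambda}}{j!}\rho_\pm(\dd\lambda).
\]
Independently, let $Y_0$ be Poisson with mean $\lambda_0=2\ell$.
Under both signs $\Pb(Y_i=j)=\mu_-(j)/j!$ for $i\ge1$, so the law of $(Y_0,\ldots,Y_k)$ does not depend on the sign.
The total count has mean in $[2\ell,5\ell/2]$ and variance $O(D\ell)$.
By Chebyshev's inequality, it takes some value $\ell'\in[\ell,3\ell]$ with probability at least $1/(6\ell)$.
Condition on this value, and list the $\ell'$ individuals in uniformly random order.
Given $(\lambda_i)$, the list has probability mass function proportional to
\begin{equation}\label{eq:Gibbs}
\prod_{t=1}^{\ell'}q^\circ_{x_t}\prod_{i=1}^kw_\pm(\#\{t:x_t=i\}),\qquad q_i^\circ=\frac{\lambda_i}{\lambda_0+\cdots+\lambda_k}.
\end{equation}
The law of its first $\ell$ entries is a function of $(\lambda_i)$, and we let $\Pi_\pm$ be the distribution of this law.
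The two mixtures coincide by construction.

Since $\max_{i\ge1}q_i^\circ\le D/(10\ell)$, Lemma~\ref{lem:Gibbs} below gives (a).
The density of \eqref{eq:Gibbs} relative to independent sampling from $\bm q^\circ$ lies in $[e^{-2k\eta},e^{2k\eta}]$, which gives the distance in (c).

It remains to verify (b) for $\bm q^\circ$ and $\bm q$.
Before conditioning, the $\lambda_i$ with $i\ge1$ are independent, with density in $[e^{-\eta},e^\eta]$ relative to $\rho_\pm$.
The sums $\sum_{i\ge1}\lambda_i$ and $\sum_{i\ge1}\lambda_i\log\lambda_i$ have summands of size $O(D\log K)$ and variances $O(\epsilon\ell D\log^2K)$.
Note that $\epsilon\ell\ge K^{0.39}$.
By Bernstein's inequality, both sums are within $(\epsilon\ell)^{2/3}$ of their means, except with probability $\exp(-K^{0.11})$.
Conditioning multiplies this probability by at most $6\ell$.
Outside the exceptional event,
\[
\sum_{i\ge1}\lambda_i=2\epsilon\ell\{1+O(\log^{-3}K)\},\qquad
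\sum_{i\ge1}\lambda_i\log\lambda_i=\epsilon\ell\{I_\pm+O(\log^{-2}K)\},
\]
where $I_\pm=\int\log\lambda\,\dd\sigma_\pm+\log(D/5)$.
Thus $\bm q^\circ$ satisfies (b) with
\[
h_\pm=\log(1+\epsilon)+\frac\epsilon{1+\epsilon}\left\{\log(2\ell)-\frac{I_\pm}2\right\},
\]
and \eqref{eq:loggap} gives the stated separation.
Finally, Lemma~\ref{lem:Gibbs} gives $\|\bm q-\bm q^\circ\|_1\le2\sum_{i\ge1}|q_i-q_i^\circ|=O(\epsilon\eta)$.
The two vectors have the same support, and their positive entries are at least $K^{-O(1)}$.
Hence their entropies differ by $O(\epsilon\eta\log K)$, and $\bm q$ satisfies (b) as well.
\end{proof}

The last lemma combines Dobrushin's coupling argument~\cite{Dobrushin} with the standard bound on eigenvalues by Lipschitz contraction \cite[Theorem 13.1]{LP}.

\begin{lem}\label{lem:Gibbs}
Consider a law of the form \eqref{eq:Gibbs}, with a weight $w$ such that $|\log w|\le\eta\le1/10$.
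Suppose that $\zeta:=10\eta\ell'\max_{i\ge1}q_i^\circ\le1/2$.
Then its marginal satisfies $e^{-4\eta}q_i^\circ\le q_i\le e^{4\eta}q_i^\circ$, and the mixing coefficient between any set $I$ of coordinates and its complement is at most $\zeta/2$.
\end{lem}

\begin{proof}
Restrict the labels to the support of $\bm q^\circ$.
Given all other coordinates, with counts $j_i$, one coordinate has law proportional to $q_i^\circ v_i$.
Here $v_0=1$, and $v_i=w(j_i+1)/w(j_i)\in[e^{-2\eta},e^{2\eta}]$ for $i\ge1$.
This proves the first claim.
Changing one other coordinate alters at most two of the $v_i$ with $i\ge1$.
It therefore changes the conditional law by at most $2(e^{4\eta}-1)\max_{i\ge1}q_i^\circ\le\zeta/\ell'$ in total variation.

Fix two configurations on $I$ that differ at one coordinate.
Run the two Gibbs samplers on $I^c$, updating the same uniformly chosen coordinate with a maximal coupling.
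A stationary law of this finite chain couples the two conditional laws.
Let $\Delta$ be its expected Hamming distance.
By stationarity, each coordinate disagrees with probability at most $(1+\Delta)\zeta/\ell'$.
Hence $\Delta\le\zeta(1+\Delta)$, and $\Delta\le2\zeta$.

It follows that the conditional expectation operator $P$, from functions of the coordinates in $I^c$ to functions of those in $I$, multiplies Lipschitz constants for the Hamming distance by at most $2\zeta$.
The same holds for its adjoint $P^*$.
Every nonconstant eigenfunction of $P^*P$ therefore has eigenvalue at most $4\zeta^2$.
So $P$ has $L^2$ norm at most $2\zeta$ on centered functions.
Indicators have variance at most $1/4$, which gives the second claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With a new selection of hyperparameters, the predictive entropy estimator of \cite{HT} is uniformly consistent under strong mixing throughout the range in which any estimator is.
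This range is described by the single quantity $\cE(N,K)$, which is also the minimax rate for large alphabets under polynomial or faster mixing.

Several questions remain.
First, the estimator does not use $K$, but it needs a bound on the mixing coefficient at lag $\sqrt N$.
Second, our class requires identical marginals and not stationarity.
The upper bound therefore covers stationary processes, but the lower bound uses laws that need not be stationary.
Third, the rate in Corollary~\ref{cor:rate} is established only for $N^{1-c}\le K\le N\log N$.
Finally, the tuning constants were chosen for the proofs, and we have not examined the numerical performance of the estimator.

\end{document}
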